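# Minimax and adaptive rates for analytic dynamics in a discrete time stochastic volatility model

Claude

*Autonomous unpublished manuscript*

**Summary.** A Markov chain $X_{i+1}=b(X_i)+\sigma(X_i)\xi_{i+1}$ is observed with additive log-chi-square noise. The risk bound of Comte, Lacour and Rozenholc (2010) for their quotient estimator gives no polynomial rate unless the stationary density is analytic. We study how far this can be improved when $b$ and $\sigma^2$ are analytic in a strip of half-width $a$. We assume geometric mixing, six moments and a Gaussian lower bound on the stationary density. With no smoothness of that density, we obtain the squared risk $n^{-\min\{a/\pi,\,2a/(2a+\pi)\}}$, up to logarithms. For i.i.d. innovations of unknown law, this exponent is minimax for $b$ when $a\ge\pi/6$. If the law of the innovation may depend on the state, we find the minimax exponent for every $a$ and every smaller width of analyticity of the density. In this larger model, $a=\pi/2$ is also a threshold for adaptation. From this value on, one estimator reaches all the minimax exponents while keeping those of the quotient bound elsewhere. Below it, any gain on the quotient exponent is paid for by a loss on another class.

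KEYWORDS. Adaptive estimation; Analytic function; Deconvolution; Hidden Markov model; Minimax lower bound; Stochastic volatility.

## 1. Introduction

In the discrete time stochastic volatility model, returns have the form $Y_i=\exp(X_i/2)\eta_i$, where the $\eta_i$ are i.i.d. standard Gaussian and the log-volatility $(X_i)$ is a hidden Markov chain. Taking logarithms of squares and centering the noise gives

$$Z_i=X_i+\varepsilon_i,\qquad X_{i+1}=b(X_i)+\sigma(X_i)\xi_{i+1}.\tag{1}$$

The characteristic function of $\varepsilon_i$ decreases like $e^{-\mu|t|}$, with $\mu=\pi/2$.

Let $f$ be the stationary density. Comte, Lacour and Rozenholc (2010), hereafter CLR, estimate $\ell=bf$, $\vartheta=(b^2+\sigma^2)f$ and $f$ by adaptive deconvolution, and then take quotients. Their bound adds the risks of the numerator and the denominator. If these functions have Fourier transforms of order $e^{-c|t|}$, it gives the rate $n^{-c/(c+\mu)+o(1)}$, however smooth $b$ is. But $f$ can be much less regular than $b$. A linear autoregression with Laplace innovations already has $c=0$.

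We ask whether this dependence on $f$ is necessary. Suppose that $b$ and $\sigma^2$ are analytic in the strip $|\operatorname{Im}z|<a$ and that $0\le c\le a$. Under the assumptions of Section 2, the squared risk is a negative power of $n$, up to logarithms, with the exponents of Table 1.

| | Bound of CLR | Adaptive exponent $\bar\kappa(a,c)$ | Minimax exponent $\kappa(a,c)$ |
|---|---|---|---|
| $a\ge\mu$ | $\dfrac{c}{c+\mu}$ | $\dfrac{a}{a+\mu}$ | $\dfrac{a}{a+\mu}$ |
| $a<\mu$ | $\dfrac{c}{c+\mu}$ | $\dfrac{c}{c+\mu}$ | $\dfrac{a+c}{2(c+\mu)}$ |

**Table 1.** Exponents of $1/n$ in the squared risk.

The upper bounds only require $\xi_{i+1}$ to have conditional mean 0 and conditional variance 1 given $X_i$. In that model the last column is sharp everywhere, and no entry of the adaptive column can be raised without lowering another.

CLR take the innovations to be i.i.d. In their model, we prove that the last column is sharp for $b$ in three cases: when $a\ge\mu$, when $c=a$, and when $c=0$ and $a\ge\mu/3$. We also prove that dropping all smoothness of $f$ lowers the exponent if and only if $a<\mu$. The exact exponent in the remaining cases and the optimality of the adaptive column are left open for i.i.d. innovations.

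Quotient estimators for regression with errors in variables go back to Fan and Truong (1993), who proved lower bounds for finite smoothness. Franke *et al.* (2003) used deconvolution estimators for stochastic volatility, and Comte and Taupin (2007) gave adaptive quotients covering analytic classes. Several works reduce the role of the design density. Delaigle *et al.* (2009) construct local polynomial estimators, and Lacour (2008) estimates a hidden transition density by least squares under ordinary smooth noise. Closest to our upper bounds are Butucea and Taupin (2008) and Dedecker *et al.* (2014). They treat a *parametric* regression function and deconvolve its product with a weight, an idea that we borrow. Aronow and Lopatto (2026) study the effect of a rough design on another problem, variance estimation without measurement error. We know of no earlier occurrence of the exponent $(a+c)/(2(c+\mu))$ for this problem, or of the threshold for adaptation.

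Section 2 gives the assumptions. Section 3 describes the estimators and bounds their risk. Section 4 states the lower bounds, which apply to all estimators based on the whole trajectory. Proofs are in Section 5, and Section 6 recalls the standard tools.

## 2. General setting and assumptions

### 2.1. The principle

An oscillation of $f$ at a high frequency $K$ is erased by the noise. Multiplied by an oscillation of $b$ at frequency $\omega'$, it produces in $bf$ a term at the lower frequency $K-\omega'$, which may be visible and mistaken for a part of $b$. Lowering the frequency by $\omega'$ gains a factor $e^{\mu\omega'}$ against the noise, while analyticity of $b$ costs a factor $e^{-a\omega'}$. The confusion therefore matters when $a<\mu$. Our lower bounds exploit it, and our estimators control it by fitting $f$, $b$ and $\sigma^2$ jointly.

### 2.2. Notations and assumptions

We write $u^*(t)=\int e^{itx}u(x)\,dx$ and call the support of $u^*$ the spectrum of $u$. The loss is measured in the norm $\|\cdot\|_B$ of $\mathbb L^2(B)$, where $B$ is a fixed compact interval of positive length. Constants $C$ may change from line to line and never depend on $n$.

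We observe $Z_1,\dots,Z_{n+1}$. The $\varepsilon_i$ are i.i.d. and independent of $(X_i)$, with known density $f_\varepsilon$ and variance $s_\varepsilon^2$. The following assumption holds throughout.

**N** The noise is centered and $\mathbb E|\varepsilon_1|^9<\infty$. For some $\mu>0$,

$$C^{-1}e^{-\mu|t|}\le|f_\varepsilon^*(t)|\le Ce^{-\mu|t|},\qquad |(f_\varepsilon^*)^{(j)}(t)|\le C(1+|t|)e^{-\mu|t|}\quad(j\le9).$$

For the log-chi-square noise, $f_\varepsilon^*(t)=\pi^{-1/2}e^{it\,\mathrm{const}}\,\Gamma(1/2+it)$ and $|f^*_\varepsilon(t)|^2=1/\cosh(\pi t)$. Stirling's formula on $|\operatorname{Im}t|\le1/4$ and Cauchy's inequalities give **N** with $\mu=\pi/2$.

### 2.3. The classes of models

A model $P$ is the law of a stationary Markov chain with marginal density $f$. We set $b(x)=\mathbb E(X_2\mid X_1=x)$ and $\sigma^2(x)=\operatorname{Var}(X_2\mid X_1=x)$, assumed positive. For $a>0$, $0\le c\le a$ and a radius $A\ge1$, let $\mathcal M(a,c)$ be the set of models satisfying the following conditions.

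**A1** The functions $b$ and $\sigma^2$ extend holomorphically to $|\operatorname{Im}z|<a$, where $|b(z)|^2+|\sigma^2(z)|\le A(1+|z|^2)$.

**A2** $\mathbb E X_1^6\le A$, and the $\beta$-mixing coefficients satisfy $\beta(k)\le Ae^{-k/A}$.

**A3** $f(x)\ge A^{-1}e^{-Ax^2}$ for all $x$.

**A4** $|f^*(t)|$, $|\ell^*(t)|$ and $|\vartheta^*(t)|$ are at most $Ae^{-c|t|}$.

Let $\mathcal I(a,c)\subset\mathcal M(a,c)$ be the subclass in which $\xi_{i+1}$ is independent of the past. This is the model of CLR, with an unknown innovation law.

The classes decrease in $a$ and $c$. For $c=0$, **A4** follows from **A2**, so no smoothness of $f$ is required. Assumption **A3** is stronger than the lower bound on $B$ used by CLR. We need it outside $B$ only when $a>\mu$.

The minimax risk over a class $\mathcal C$ is

$$R_n(b,\mathcal C)=\inf_{\hat b}\sup_{P\in\mathcal C}\mathbb E\|\hat b-b\|_B^2,$$

and $R_n(\sigma^2,\mathcal C)$ is defined likewise.

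## 3. Estimation of $b$ and $\sigma^2$

### 3.1. The steps of the estimation

*First step: the observable functions.* Let $V_j=(1,Z_{j+1},Z_{j+1}^2-s_\varepsilon^2)$. Then

$$H_P(t):=\mathbb E\big(V_1e^{itZ_1}\big)=f_\varepsilon^*(t)\,\big(f^*(t),\ell^*(t),\vartheta^*(t)\big).$$

Write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R;\mathbb C^3)$ and put $d(P_1,P_2)=\|H_{P_1}-H_{P_2}\|$. We estimate $H_P$ by

$$\hat H(t)=\mathbf 1_{|t|\le T}\,\frac1n\sum_{j=1}^nV_je^{itZ_j},\qquad T=\frac{\ln n}{2\mu}.\tag{2}$$

*Second step: a joint fit.* In each class of models, fix a $d$-dense sequence. Let $\hat P$ be the first term $Q$ of the sequence of $\mathcal M(a,c)$ for which $\|H_Q-\hat H\|$ is within $1/n$ of its infimum over the class. The estimators $\hat b$ and $\hat\sigma^2$ are the conditional mean and variance of $\hat P$.

*Last step: adaptation.* Let $J=\lceil(\ln n)^2\rceil$ and $\delta_n=(\ln n)^2/\sqrt n$. Form $2J$ consecutive blocks of $n'=\lfloor n/(2J)\rfloor$ indices. Compute the average (2) on every second block, with the same $T$. Let $\tilde H$ be the first of these $J$ averages that lies within $2\delta_n/3$ of more than half of them, or $0$ if there is none.

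With the radius $A_n=\max(1,\ln\ln n)$, define the decreasing family

$$\mathcal U_s=\mathcal M(s,s)\cup\mathcal M(\mu,0)\quad(0<s<\mu),\qquad \mathcal U_s=\mathcal M(s,0)\quad(s\ge\mu).$$

Select the largest $s\in\{\mu j/n:1\le j\le n^2\}$ for which the dense sequence of $\mathcal U_s$ has a term $Q$ with $\|H_Q-\tilde H\|\le2\delta_n$. Let $\tilde b$ and $\tilde\sigma^2$ be the conditional mean and variance of the first such term, or $0$ if no $s$ qualifies. These estimators depend only on the data and $f_\varepsilon$. We make no claim about their computational cost.

### 3.2. Risk bounds

Following the modulus of continuity approach of Donoho and Liu (1991), we start from a deterministic inequality. Let

$$L(P_1,P_2)=\|b_1-b_2\|_B+\|\sigma_1^2-\sigma_2^2\|_B .$$

**Proposition 3.1.** *(i) If $P_1,P_2\in\mathcal M(a,c)$, then $L(P_1,P_2)\le e^{CA}d(P_1,P_2)^{\kappa(a,c)}$.*

*(ii) If $0<s<\mu$, $P_1\in\mathcal M(\mu,0)$ and $P_2\in\mathcal M(s,s)$, then $L(P_1,P_2)\le e^{CA}d(P_1,P_2)^{s/(s+\mu)}$.*

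*The constant $C$ does not depend on $A$. It is locally bounded in $a\in(0,\infty)$ and in $s\in(0,\mu)$.*

**Theorem 3.1.** *For all $a>0$, $0\le c\le a$ and $A\ge1$,*

$$\sup_{P\in\mathcal M(a,c)}\mathbb E\big(\|\hat b-b\|_B^2+\|\hat\sigma^2-\sigma^2\|_B^2\big)\le C\Big(\frac{\ln n}{n}\Big)^{\kappa(a,c)}.$$

This exponent is strictly larger than $c/(c+\mu)$ whenever $c<a$, and it remains positive at $c=0$.

**Theorem 3.2.** *For all $a>0$, $0\le c\le a$ and $A\ge1$, and for $n$ large enough,*

$$\sup_{P\in\mathcal M(a,c)}\mathbb E\big(\|\tilde b-b\|_B^2+\|\tilde\sigma^2-\sigma^2\|_B^2\big)\le(\ln n)^C\,n^{-\bar\kappa(a,c)}.$$

Thus one estimator matches the exponent of CLR on all these classes, and removes its dependence on $f$ when $a\ge\mu$.

## 4. Lower bounds

In this section the radius satisfies $A\ge A_0(a)$, for a constant $A_0(a)$ given by the proofs, and $n$ is large enough.

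### 4.1. Independent innovations

**Theorem 4.1.** *For every $a>0$,*

$$R_n\big(b,\mathcal I(a,a)\big)\ge(\ln n)^{-C}n^{-a/(a+\mu)},\tag{3}$$

$$R_n\big(b,\mathcal I(a,0)\big)\ge(\ln n)^{-C}n^{-a/(\mu+\min(\mu,3a))}.\tag{4}$$

*Both bounds hold even if $\sigma$ is required to be constant.*

Since $\mathcal I(a,a)\subset\mathcal I(a,c)$, inequality (3) matches Theorem 3.1 when $a\ge\mu$ or $c=a$. For $c=0$ we obtain the following.

**Corollary 4.1.** *For the log-chi-square noise, up to powers of $\ln n$,*

$$R_n\big(b,\mathcal I(a,0)\big)\ \text{ is of order }\ \begin{cases}n^{-2a/(2a+\pi)}&\text{if }a\ge\pi/2,\\ n^{-a/\pi}&\text{if }\pi/6\le a\le\pi/2.\end{cases}$$

For $a<\pi/6$ our bounds do not match: the exponent lies between $a/\pi$ and $2a/(6a+\pi)$. It is still strictly smaller than the exponent $2a/(2a+\pi)$ of $\mathcal I(a,a)$.

### 4.2. State dependent innovations

**Theorem 4.2.** *For all $a>0$ and $0\le c\le a$, both $R_n(b,\mathcal M(a,c))$ and $R_n(\sigma^2,\mathcal M(a,c))$ are at least $(\ln n)^{-C}n^{-\kappa(a,c)}$.*

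The last result explains why the two last columns of Table 1 differ.

**Theorem 4.3.** *Let $0\le c<s\le a<\mu$. If a sequence of estimators satisfies*

$$\sup_{P\in\mathcal M(s,s)}\mathbb E\|\check b_n-b\|_B^2\le n^{-s/(s+\mu)+o(1)},\tag{5}$$

*then*

$$\sup_{P\in\mathcal M(a,c)}\mathbb E\|\check b_n-b\|_B^2\ge(\ln n)^{-C}n^{-\kappa_s},\qquad \kappa_s=\frac{s(a+c)}{(a+s)(c+\mu)}.$$

*If (5) holds for all $s\in(c,a]$, this supremum is at least $n^{-c/(c+\mu)-o(1)}$. The same statements hold for $\sigma^2$.*

The exponent $\kappa_s$ increases from $c/(c+\mu)$ to $\kappa(a,c)$ as $s$ goes from $c$ to $a$. Hence no estimator has the minimax exponent on both $\mathcal M(s,s)$ and $\mathcal M(a,c)$ when $c<s<a<\mu$.

The case $c=0$ shows how abrupt the threshold is. An estimator that keeps all the quotient exponents can have risk $n^{-1/2+o(1)}$ on $\mathcal M(\mu,0)$. It has no polynomial rate on $\mathcal M(a,0)$ for any $a<\mu$.

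## 5. Proofs

### 5.1. Proof of Proposition 3.1

Here $\lesssim$ denotes inequality up to a factor $e^{CA}$. By **A1**, $L\le CA$, so we may assume that $d=d(P_1,P_2)\le1$. If $d=0$, then $f,\ell,\vartheta$ agree in the two models and $L=0$.

Let $m_i$ denote either $b_i$ or $b_i^2+\sigma_i^2$, and put $h=m_1-m_2$. Since the $b_i$ are bounded on $B$, it suffices to bound $\|h\|_B$ in both cases. Set

$$F=f_1-f_2,\qquad G=m_1f_1-m_2f_2,\qquad w(x)=e^{-2Ax^2},\qquad \|u\|_{(r)}^2=\int|u^*(t)|^2e^{2r|t|}dt.$$

By **N**, $\|F\|_{(-\mu)}+\|G\|_{(-\mu)}\le Cd$. Moreover,

$$hf_2=G-m_1F.\tag{6}$$

*(i)* Let $D^2=\int h^2wf_2$, so that $\|h\|_B\lesssim D$ by **A3**. Put $\psi_1=hw$ and $\psi_2=hm_1w$. By (6), Parseval's formula and the Cauchy–Schwarz inequality, for $0<r\le a$,

$$D^2=\int\psi_1G-\int\psi_2F\le\|\psi_1\|_{(r)}\|G\|_{(-r)}+\|\psi_2\|_{(r)}\|F\|_{(-r)}.\tag{7}$$

The $\psi_j$ are holomorphic in the strip, with Gaussian decay. Their $\mathbb L^2$ norms on its horizontal lines are $\lesssim1$. Shifting the contour in the Fourier integral gives $\|\psi_j\|_{(a)}\lesssim1$.

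Suppose that $a\ge\mu$. By **A1** and **A3**, $(1+m_1^2)w\lesssim f_2$, so $\|\psi_j\|_{(0)}\lesssim D$. Hölder's inequality gives

$$\|\psi_j\|_{(\mu)}\le\|\psi_j\|_{(0)}^{1-\mu/a}\|\psi_j\|_{(a)}^{\mu/a}\lesssim D^{1-\mu/a}.$$

Taking $r=\mu$ in (7) yields $D^{1+\mu/a}\lesssim d$, which is the claim.

Suppose that $a<\mu$. Splitting the integral at $|t|=K$ and using **A4**,

$$\|F\|_{(-a)}^2+\|G\|_{(-a)}^2\lesssim e^{2(\mu-a)K}d^2+e^{-2(a+c)K}.$$

Choose $K$ such that $e^{-(\mu+c)K}=d$. Then (7) with $r=a$ gives $D^2\lesssim d^{(a+c)/(\mu+c)}$.

*(ii)* Let $W=hwf_2$. By (6), $W=wG-(m_1w)F$, and $\|w\|_{(\mu)}+\|m_1w\|_{(\mu)}\lesssim1$. Writing the Fourier transforms of these products as convolutions, the Cauchy–Schwarz inequality gives

$$|W^*(t)|\lesssim e^{\mu|t|}d.$$

We also have $W=(m_1w)f_2-w(m_2f_2)$. Since $s<\mu$,

$$\int\big(|w^*(t)|+|(m_1w)^*(t)|\big)e^{s|t|}dt\lesssim1,$$

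and **A4** for $P_2$ gives $|W^*(t)|\lesssim e^{-s|t|}$. Therefore

$$\|h\|_B^2\lesssim\int W^2\lesssim\int\min\big(e^{2\mu|t|}d^2,e^{-2s|t|}\big)dt\lesssim d^{2s/(s+\mu)}.\qquad\square$$

### 5.2. Proof of Theorems 3.1 and 3.2

The vectors $V_j$ have bounded third moments, and the mixing coefficients of $(Z_i)$ are at most those of $(X_i)$. By the covariance inequality of Section 6, the variance of $\hat H(t)$ is at most $C/n$, uniformly in $t$. Also $|H_P(t)|\le Ce^{-\mu|t|}$. Thus

$$\mathbb E\|\hat H-H_P\|^2\le CT/n+Ce^{-2\mu T}\le C\ln n/n.\tag{8}$$

Since $d(\hat P,P)\le2\|\hat H-H_P\|+1/n$, Theorem 3.1 follows from Proposition 3.1(i) and Jensen's inequality.

For a block average, the bound (8) becomes $C(\ln n)^3/n$. For large $n$, each block average is therefore within $\delta_n/3$ of $H_P$ with probability at least $3/4$. If this holds for more than half of the $J$ blocks, then $\|\tilde H-H_P\|\le\delta_n$. The blocking inequality of Section 6 and Hoeffding's inequality give

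$$\mathbb P(\|\tilde H-H_P\|>\delta_n)\le e^{-J/8}+J\beta(n')\le1/n.\tag{9}$$

For large $n$ we have $A_n\ge A$, and the squared loss is always at most $CA_n^2$. This settles the case $\bar\kappa=0$ and makes the event in (9) negligible.

Otherwise $P\in\mathcal U_{s_0}$, where $s_0=a$ if $a\ge\mu$ and $s_0=c$ if $a<\mu$. Let $s$ be the largest grid point not exceeding $s_0$. As $\mu$ is a grid point, $s\ge\mu$ whenever $s_0\ge\mu$. Outside the event in (9), the value $s$ qualifies. The selected model $Q$ then belongs to $\mathcal U_s$ and satisfies $d(Q,P)\le3\delta_n$.

Proposition 3.1 covers every pair of models of $\mathcal U_s$, with an exponent at least $s/(s+\mu)$. Since $s_0-s\le\mu/n$,

$$L(Q,P)\le e^{CA_n}(3\delta_n)^{s/(s+\mu)}\le(\ln n)^Cn^{-s_0/(2(s_0+\mu))}.\qquad\square$$

### 5.3. Two lemmas for the lower bounds

Fix an even probability density $g$ with variance 1 and spectrum in some interval $[-\Lambda,\Lambda]$, such that

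$$C^{-1}(1+|x|)^{-8}\le g(x)\le C(1+|x|)^{-8}.$$

One may normalize and rescale the convolution of $(\sin x/x)^8$ with itself. For a function of $k$ variables, put

$$[u]=\sup_z\frac{|u(z_1,\dots,z_k)|}{g(z_1)\cdots g(z_k)}.$$

This norm is multiplicative on tensor products. Write $Nu=u*f_\varepsilon$.

**Lemma 5.1.** *Let $u$ be a function of one variable and let $\lambda\ge1$.*

*(i) $[Nu]\le C[u]$, and $Ng\ge g/C$.*

*(ii) If $u^*(t)=0$ for $|t|<\lambda-\Lambda$, then $[Nu]\le C\lambda e^{-\mu\lambda}[u]$.*

*(iii) If the spectrum of $u$ lies in $[-\lambda,\lambda]$, then $[u']\le C\lambda[u]$.*

*Proof.* The ratio $g(x-y)/g(x)$ and its inverse are at most $C(1+|y|)^8$. This gives (i) and, for any kernel $k$,

$$[u*k]\le C[u]\int(1+|y|)^8|k(y)|\,dy.\tag{10}$$

By the Cauchy–Schwarz inequality, the last integral is at most $C$ times the Sobolev norm of order 9 of $k^*$.

In (ii) we may assume $\lambda\ge\Lambda+2$. Take a smooth $\chi$ that vanishes for $|t|\le\lambda-\Lambda-1$ and equals 1 for $|t|\ge\lambda-\Lambda$, with derivatives bounded independently of $\lambda$. Then $Nu=u*k$ with $k^*=\chi f^*_\varepsilon$, and **N** bounds the Sobolev norm by $C\lambda e^{-\mu\lambda}$.

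For (iii), take a Schwartz function $k_0$ with $k_0^*=1$ on $[-1,1]$, and apply (10) to $k(y)=\lambda^2k_0'(\lambda y)$. $\square$

All our examples are stationary chains with invariant density $f$ and transition density

$$f(y)+\Delta(x,y),\qquad g/2\le f\le3g/2,\qquad|\Delta(x,y)|\le\eta\,g(y),\tag{11}$$

where $\eta$ is small. For $\eta\le1/4$ the transition density is at least $g/4$, so $\beta(k)\le(3/4)^k$. Hence **A2** and **A3** hold for $A$ large enough.

To check **A4** we use one observation. If $|\alpha|\le e^{-c\lambda}$, the Fourier transform of $\alpha g(x)\cos(\lambda x+\phi)$ is bounded by $e^{c\Lambda}e^{-c|t|}$. In our examples $f$, $\ell$ and $\vartheta$ are sums of a bounded number of such terms. This determines $A_0(a)$.

For a chain (11), define

$$u_k(z_1,\dots,z_k)=\int f(x_1)\prod_{j=1}^{k-1}\Delta(x_j,x_{j+1})\prod_{j=1}^kf_\varepsilon(z_j-x_j)\,dx.$$

The next lemma compares whole trajectories through their one-step predictive densities. Abraham *et al.* (2023) also bound the divergence between nearly independent hidden chains, with finitely many states.

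**Lemma 5.2.** *There are constants $\eta_0>0$ and $C_0$ such that, for two chains (11) with $\eta\le\eta_0$, the Kullback divergence between the laws of $(Z_1,\dots,Z_{n+1})$ is at most $CnS^2$, where*

$$S=\sum_{k\ge1}C_0^k\,[u_k-\bar u_k].$$

*Bars refer to the second chain.*

*Proof.* Let $p_j$ be the density of $(Z_1,\dots,Z_j)$, with $p_0=1$. Expand the product of the transition densities, and group the terms according to the last index at which the factor $f$ is chosen. This gives

$$p_j(z_1,\dots,z_j)=\sum_{k=1}^jp_{j-k}(z_1,\dots,z_{j-k})\,u_k(z_{j-k+1},\dots,z_j).$$

Put $U_k=u_k/g^{\otimes k}$ and $r_j=p_j/(p_{j-1}g(z_j))$. Then

$$r_j=U_1(z_j)+\sum_{k=2}^j\frac{U_k(z_{j-k+1},\dots,z_j)}{r_{j-1}\cdots r_{j-k+1}}.\tag{12}$$

By Lemma 5.1(i), $U_1\ge2/C_0$ for some $C_0\ge1$, and $|U_k|\le C(C\eta)^{k-1}$. If $\eta_0$ is small, induction in (12) gives $r_j\ge1/C_0$ for both chains.

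Let $E_j=\max_{i\le j}\sup|r_i-\bar r_i|$, with $E_0=0$. Subtracting the two identities (12),

$$\sup|r_j-\bar r_j|\le S+E_{j-1}\sum_{k\ge2}C(C\eta)^{k-1}(k-1)C_0^k\le S+E_{j-1}/2,$$

after reducing $\eta_0$. Thus $E_j\le2S$ for all $j$. Whatever the past, the Kullback divergence between the two conditional laws of $Z_j$ is at most

$$\int\frac{(r_j-\bar r_j)^2}{\bar r_j}\,g(z_j)\,dz_j\le4C_0S^2.$$

The chain rule completes the proof. $\square$

### 5.4. Proof of Theorem 4.1

*The two models.* Let $\omega\to\infty$, $\rho=e^{-a\omega}$ and $\varphi=\arctan(1/4)$. Take $\iota=0$ for (3) and $\iota=1$ for (4). For each sign, put

$$\theta_\pm(x)=\pm\omega x-\varphi,\qquad b_\pm=\rho\cos\theta_\pm,\qquad f_\pm=g\Big(1-\frac\iota2\sin2\theta_\pm\Big).$$

Then $|b_\pm|\le1$ on the strip. Since $b_+-b_-=2\rho\sin\varphi\,\sin\omega x$,

$$\|b_+-b_-\|_B^2\ge\rho^2/C.\tag{13}$$

When $\iota=1$, the choice of $\varphi$ gives

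$$f_\pm\cos\theta_\pm=g\Big(\frac{\cos\omega x}{\cos\varphi}-\frac14\sin3\theta_\pm\Big).\tag{14}$$

So the drifts differ at frequency $\omega$, whereas the products $b_\pm f_\pm$ differ only near frequency $3\omega$.

We now find innovations that make $f_\pm$ invariant, and drop the sign from the notation. For $\omega>\Lambda$ we have $\int g(x)e^{il\omega x}dx=0$ for every integer $l\ne0$. As $\cos^j\theta\,\sin2\theta$ is odd in $\theta$,

$$\int f\cos^j\theta\,dx=M_j:=\frac1{2\pi}\int_0^{2\pi}\cos^jt\,dt .$$

Thus, if $X$ has density $f$, the characteristic function of $b(X)$ is the Bessel function $J_0(\rho t)$. Define $q$ by

$$q^*(t)=f^*(t)/J_0(\rho t).$$

The spectrum of $f$ lies in $[-3\omega,3\omega]$, and $\zeta:=\rho\omega\to0$. Near zero, $1/J_0(z)=\sum_j\alpha_jz^{2j}$ with $\alpha_0=1$ and $|\alpha_j|\le C^j$. Hence $q=\sum_j(-1)^j\alpha_j\rho^{2j}f^{(2j)}$, and Lemma 5.1(iii) gives $[q-f]\le C\zeta^2$.

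It follows that $q$ is a positive density. Near zero, $q^*(t)=g^*(t)/J_0(\rho t)$, so $q$ is centered with variance $\sigma^2=1-\rho^2/2$. Let the $\sigma\xi_i$ be i.i.d. with density $q$. By construction, the chain $X_{i+1}=b(X_i)+\sigma\xi_{i+1}$ has invariant density $f$.

The function $q$ is entire. Expanding $q(y-b(x))$ and subtracting its average over $x$ under $f$, which is $f(y)$, we obtain (11) with

$$\Delta(x,y)=\sum_{j\ge1}e_j(x)v_j(y),\qquad e_j=\cos^j\theta-M_j,\qquad v_j=\frac{(-\rho)^j}{j!}q^{(j)}.$$

Here $|e_j|\le2$ and $[v_j]\le(C\zeta)^j$, so $\eta\to0$. Both models belong to $\mathcal I(a,a)$ if $\iota=0$, and to $\mathcal I(a,0)$ if $\iota=1$.

*The divergence.* We have $u_1=Nf$ and, for $k\ge2$,

$$u_k=\sum_{j_1,\dots,j_{k-1}\ge1}N(fe_{j_1})\otimes N(v_{j_1}e_{j_2})\otimes\dots\otimes N(v_{j_{k-2}}e_{j_{k-1}})\otimes Nv_{j_{k-1}}.\tag{15}$$

Call $m=j_1+\dots+j_{k-1}$ the order of a term. Over all $k$ there are $2^{m-1}$ terms of order $m$, and they have $k\le m+1$. By Lemma 5.1(i), the sum of their norms, with the weights $C_0^k$, is at most $(C\zeta)^m$. Lemma 5.1(ii) improves this bound by powers of $\tau=\omega e^{-\mu\omega}$.

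The function $fe_{j_1}$ is $g$ times a trigonometric polynomial in $\omega x$ without constant term. Every term of (15) therefore gains a factor $\tau$. If $\iota=0$, the two functions $u_1$ coincide, and

$$S\le C\tau\zeta=C\omega^2e^{-(a+\mu)\omega}.\tag{16}$$

Now let $\iota=1$. The spectra of $f$ and of the $v_j$ lie within $\Lambda$ of the even multiples of $\omega$. The frequencies of $e_j$ are multiples of $\omega$ with the parity of $j$. There are four cases.

- If $j_1$ is even, the first factor has no frequency below $2\omega-\Lambda$ in absolute value, so the term gains $\tau^2$.
- If some $j_l$ with $l\ge2$ is odd, the factor $N(v_{j_{l-1}}e_{j_l})$ gains a second $\tau$, so the term again gains $\tau^2$.
- Every remaining term has order at least 3, except the one with $k=2$ and $j_1=1$. The terms of order at least 3 contribute at most $C\tau\zeta^3$.
- The exceptional term is $N(f\cos\theta)\otimes Nv_1$. By (14) and the definition of $q$, the difference between the two models in either factor has no frequency below $2\omega-\Lambda$ in absolute value. The two versions of this term thus differ by at most $C\tau^2$.

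The last argument also applies to $u_1$. We conclude that

$$S\le C(\tau^2+\tau\zeta^3)\le C\omega^4e^{-(\mu+\min(\mu,3a))\omega}.\tag{17}$$

*Conclusion.* Let $\lambda=a+\mu$ in case (16) and $\lambda=\mu+\min(\mu,3a)$ in case (17). Take $\omega=(\frac12\ln n+5\ln\ln n)/\lambda$. Then $nS^2\to0$, and $\rho^2=n^{-a/\lambda}(\ln n)^{-10a/\lambda}$. The theorem follows from Lemma 5.2, (13) and the two-point inequality (20) of Section 6. $\square$

### 5.5. Proof of Theorems 4.2 and 4.3

We use chains (11) with $\Delta(x,y)=e(x)v(y)$. The density $f$ will be centered with variance 1, and $\int fe=0$. We take $v=-g'$ for the estimation of $b$, and $v=g''/2$ for that of $\sigma^2$. In both cases $\int v=0$, $[v]\le C$ and $f$ is invariant. Integration by parts gives

$$(b,\sigma^2)=(e,1-e^2)\ \text{ if }v=-g',\qquad(b,\sigma^2)=(0,1+e)\ \text{ if }v=g''/2.$$

So the problem is to estimate $e$. The functions $\ell$ and $\vartheta$ are among $0$, $f$, $fe$ and $f+fe$. For $k\ge2$,

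$$u_k=N(fe)\otimes N(ve)^{\otimes(k-2)}\otimes Nv.\tag{18}$$

*The case $a\ge\mu$ or $c=a$.* Take $f=g$ in both models, with $e=0$ or $e=e^{-a\omega}\cos\omega x$. These models belong to $\mathcal M(a,a)$. By (18) and Lemma 5.1, $S\le C\omega e^{-(a+\mu)\omega}$, and we conclude as for (3).

*The case $c<a<\mu$.* Fix $s\in(c,a]$ and set

$$K=\frac{\frac12\ln n+3\ln\ln n}{c+\mu},\qquad\omega'=\frac{s-c}{a+s}K,\qquad\omega=\frac{a+c}{a+s}K.$$

Then $\omega+\omega'=K$, $\omega\ge\omega'\to\infty$ and $a\omega'+cK=s\omega$. With $\rho=e^{-a\omega'}$ and $\gamma=\frac12e^{-cK}$, define

$$f_1=g(1+\gamma\cos Kx),\qquad e_1=\rho\cos\omega'x,$$

$$f_2=g,\qquad e_2=\rho\cos\omega'x+\frac{\rho\gamma}2\cos\omega x.$$

For large $n$ all these frequencies exceed $\Lambda$, so the conditions on $f$ and $\int fe$ hold.

The first model belongs to $\mathcal M(a,c)$, because $\rho\le e^{-c\omega'}$ and $\rho\gamma\le e^{-c(K+\omega')}$. The second belongs to $\mathcal M(s,s)$, because $\rho\le e^{-s\omega'}$ and $\rho\gamma=\frac12e^{-s\omega}$. Their separation is

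$$D_n^2:=\|e_1-e_2\|_B^2\ge e^{-2s\omega}/C\ge(\ln n)^{-C}n^{-\kappa_s}.\tag{19}$$

The terms at frequency $\omega$ cancel in

$$f_1e_1-f_2e_2=\frac{\rho\gamma}{2}\,g\cos\big((K+\omega')x\big).$$

Lemma 5.1 therefore gives

$$[N(f_1-f_2)]+[N(f_1e_1-f_2e_2)]\le C\gamma Ke^{-\mu K},$$

$$[N(f_ie_i)]\le CKe^{-\mu\omega'},\qquad[N(ve_1-ve_2)]\le C\gamma Ke^{-\mu\omega},\qquad[N(ve_i)]\le C\rho.$$

Compare the two products (18) by changing one factor at a time. A change in a middle factor is always multiplied by a first factor $N(f_ie_i)$, and $\omega+\omega'=K$. Since $\rho\to0$, the sum over $k$ converges, and

$$S\le CK^2e^{-(c+\mu)K}.$$

Hence $nS^2\to0$. By Lemma 5.2 and Pinsker's inequality, the total variation distance between the two laws of the observations tends to zero.

If $s=a$, both models lie in $\mathcal M(a,c)$ and $\kappa_s=\kappa(a,c)$. Then (19) and (20) complete the proof of Theorem 4.2.

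For Theorem 4.3 we use a constrained risk argument, as in Brown and Low (1996). The identity

$$(a+s)(c+\mu)-(a+c)(s+\mu)=(s-c)(\mu-a)>0$$

shows that $\kappa_s<s/(s+\mu)$. By (5), (19) and Markov's inequality, $\|\check b_n-e_2\|_B\le D_n/2$ with probability tending to one under the second model. The same then holds under the first model, where this event implies $\|\check b_n-e_1\|_B\ge D_n/2$. The risk under the first model is thus at least $D_n^2/8$ for large $n$.

The second assertion follows by letting $s$ decrease to $c$. For $\sigma^2$, replace $e_i$ by $1+e_i$ in the last argument. $\square$

## 6. Appendix

We use two standard facts on $\beta$-mixing sequences; see Doukhan (1994).

*Covariance inequality.* If $U$ depends on the sequence up to time $j$ and $V$ on the sequence from time $j+k$ on, then

$$|\operatorname{cov}(U,V)|\le C\beta(k)^{1/3}(\mathbb E|U|^3)^{1/3}(\mathbb E|V|^3)^{1/3},$$

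with $C$ absolute.

*Blocking inequality.* The joint law of $J$ successive blocks, separated by time lags of at least $k$, is within $J\beta(k)$ in total variation of the product of their laws.

We also use Le Cam's two-point inequality, combined with Pinsker's inequality; see Tsybakov (2009, Chapter 2). Suppose that two laws of the observations have Kullback divergence $\mathcal K$ and parameters $t_1,t_2\in\mathbb L^2(B)$. Then every estimator $\hat t$ satisfies

$$\max_{i=1,2}\mathbb E_i\|\hat t-t_i\|_B^2\ge\frac18\|t_1-t_2\|_B^2\big(1-\sqrt{\mathcal K/2}\big).\tag{20}$$
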